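# Sleeping Experts without the Iterated Logarithm: A PDE-Based Optimal Strategy

Claude

*Autonomous unpublished manuscript*

## Abstract

In the sleeping experts problem, a learner competes with each of $K$ experts on the rounds where that expert is awake. If the awake counts $N_i$ are known in advance, regret $\sqrt{2N_i\log K}$ is achievable. Existing algorithms that adapt to unknown counts pay an extra term of order $\sqrt{N_i\log\log N_i}$ or more. We show that this term can be removed. Our algorithm has no tuning parameter and guarantees $\sqrt{2N_i}\,[\sqrt{\log K}+C]$ for all experts at all times, where $C$ is an absolute constant. The guarantee extends to arbitrary priors, mixtures of experts, fractional confidences and small losses. We also prove that the leading constant $\sqrt2$ is optimal, even for a learner who is told every $N_i$. This is twice the optimal constant for experts who never sleep. The lower bound iterates a loss-regret trade-off, and one component of the algorithm adapts a potential, from the approach of Zhang, Cutkosky and Paschalidis to unconstrained online learning, in which a bettor may go into debt and follows a solution of the backward heat equation.

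## 1 Introduction

A predictor is often required to perform well on many overlapping parts of a data stream, such as demographic groups, time intervals or contexts. These parts can have very different sizes, and the sizes are unknown when learning starts. Ideally, the guarantee on each part would depend only on its own size.

We study this requirement in the *sleeping experts* problem, also called prediction with specialists or confidence-rated experts. In round $t$, each expert $i\in[K]$ announces a confidence $I_{t,i}\in[0,1]$. It is *awake* if $I_{t,i}>0$, and at least one expert is awake. The learner deterministically picks a distribution $p_t$ on the awake experts, observes adversarial losses $\ell_t\in[0,1]^K$, and suffers $\hat\ell_t=\langle p_t,\ell_t\rangle$. The regret and the awake count of expert $i$ are
$$
R_T(i)=\sum_{t=1}^T I_{t,i}(\hat\ell_t-\ell_{t,i}),\qquad N_T(i)=\sum_{t=1}^T I_{t,i}.
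$$

If the final counts are known, one can give each expert its own learning rate and obtain
$$
R_T(i)\le\sqrt{2N_T(i)\log K}. \tag{1}
$$
Without this knowledge, the best available guarantees [GSE14, LS15, KE15] have the form
$$
R_T(i)=O\Big(\sqrt{N_T(i)\,(\log K+\log\log T)}\Big), \tag{2}
$$
where in some versions $\log\log T$ can be replaced by $\log\log N_T(i)$.

Is the iterated logarithm necessary? It is known to be removable when all experts are always awake, because they then share one clock. On the other hand, (2) is commonly derived from a second-order bound, and for such bounds the law of the iterated logarithm is a real obstruction (Proposition 5). To state the question precisely, define
$$
\gamma_K=\inf_{\text{learners}}\ \sup_{\text{sequences},\,T,\,i}\ \frac{R_T(i)}{\sqrt{N_T(i)}},
$$
with $0/0=0$. Bound (2) does not show that $\gamma_K$ is finite. For binary confidences, one can run a separate learner for each possible awake set, but the resulting constant is exponential in $K$. To our knowledge, it has been open whether $\gamma_K=O(\sqrt{\log K})$.

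One component of our algorithm adapts a potential from the work of Zhang, Cutkosky and Paschalidis [ZCP22] on unconstrained online linear optimization. They remove a horizon-dependent logarithm by letting a bettor's wealth fall to order $-\sqrt t$, and they find the corresponding potential among the self-similar solutions of a partial differential equation (PDE). Such a potential behaves the same way at every time scale. It does not directly handle several clocks that run at unrelated speeds. We sort the rounds into classes, each with one effective time scale, and use the potential within each class.

### 1.1 Result and contribution

We prove an upper bound and a matching lower bound.

- For every prior $\mu$, we give an algorithm such that, for all $T$ and all distributions $u$ over experts,
$$
R_T(u)\le\sqrt{2N_T(u)}\Big[\sqrt{\mathrm{KL}(u\|\mu)}+C\Big].
$$
Here $R_T(u)$ and $N_T(u)$ are averages under $u$, and $C$ is an absolute constant. The same algorithm has a small-loss bound with no iterated logarithm.

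- We show that the leading constant in (1) cannot be improved, even if the counts are known. Together, the two results give
$$
\gamma_K=\sqrt{2\log K}+O(1).
$$

Thus not knowing the counts costs only $O(\sqrt{N_T(i)})$. In contrast, having *different* counts costs a factor of two, since the fixed-horizon minimax regret without sleeping is asymptotically $\sqrt{(T/2)\log K}$ [CL06].

The constant $C$ from our proof is large. The results determine which rates are achievable, and we do not claim a numerical improvement over (2) at practical horizons.

### 1.2 Related work

**Sleeping experts.** The model goes back to [Blu97, FSSW97]. Blum and Mansour [BM07] allowed fractional confidences and proved small-loss bounds with a tuned learning rate. The closest results to ours are Adapt-ML-Prod [GSE14], AdaNormalHedge [LS15] and Squint [KE15], which remove the tuning at the price shown in (2). The coin-betting algorithm of [JOWW17] has $\log T$ in place of $\log\log T$. Such terms remain in recent work on movement costs [JEQZ26]. They also enter multi-group learning through the reductions of [BL20, TH22]. For example, [SCGS26] works with the factor $\sqrt{\log K+\log\log T}$.

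**Removing the iterated logarithm.** For experts who never sleep, $O(\sqrt{T(\mathrm{KL}+1)})$ regret was obtained in [OP16] for a known horizon, and in [NBCOR21, HLP24] at all times. Orabona [Ora26] removes the iterated logarithm from Squint, at the cost of replacing its data-dependent variance by $T$. All these bounds use a common clock.

**PDE-based potentials.** The potential of [ZCP22] was first used for two experts by Harvey, Liaw, Perkins and Randhawa [HLPR20]. It was extended to many experts in [HLP24] and to a variance clock in [ZYCP24]. Our Section 2 is a convenient variant of these constructions.

We also borrow the Prod update [CMS07], the device of discounting the learner's loss [BM07], and a rule for skipping gradients at a boundary [Cut20]. Our lower bound iterates the fair-coin argument behind the loss-regret trade-off of [ZCP22], which descends from [Cov66]. The new ingredients are the classification of rounds, the resulting aggregation of infinitely many learning rates, and the multi-stage adversary.

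### 1.3 Notation

Logarithms are natural unless a base is shown, and $x_+=\max\{x,0\}$. The prior $\mu$ has full support. Let $r_{t,i}=\hat\ell_t-\ell_{t,i}$ and
$$
L_T(i)=\sum_{t\le T}I_{t,i}\ell_{t,i},\qquad Q_T(i)=\sum_{t\le T}I_{t,i}^2r_{t,i}^2 .
$$
For a distribution $u$, write $R_T(u)=\sum_i u_iR_T(i)$, and similarly for $N_T$, $L_T$ and $Q_T$.

## 2 Betting on credit and the limiting PDE

We first build a one-dimensional betting strategy whose guarantee is invariant under a change of time scale. Proofs for this section are in Appendix A.

### 2.1 A self-similar potential

A bettor stakes $x$, observes a coin $y\in[-1,1]$ and gains $xy$. Let $S$ be the sum of the coins and $n$ the sum of their squares. We seek a potential satisfying
$$
V(n+y^2,S+y)\le V(n,S)+y\,\nabla_SV(n,S). \tag{3}
$$
For small coins, a Taylor expansion turns (3) into $\nabla_nV\le-\frac12\nabla_{SS}V$. To leave room for coins of unit size, we look among convex solutions of the backward heat equation
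$$
\nabla_nV=-\nabla_{SS}V .
$$

The functions $\cosh(\theta S)e^{-\theta^2n}-1$ solve this equation. Integrating them against $d\theta/\theta^2$ over $(0,\infty)$ gives a solution of the form $\sqrt n\,g(S/\sqrt n)$. Up to rescaling, this is the potential $\bar V_{1/2}$ of [ZCP22]. We cut off large $\theta$, and we flatten the potential on $S\le0$ so that stakes are nonnegative:
$$
V(n,S)=\int_0^{1/2}\frac{\cosh(\theta S_+)\,e^{-\theta^2n}-1}{\theta^2}\,d\theta . \tag{4}
$$
The PDE only motivates this choice. The properties we use are verified directly.

**Lemma 1.** *For all $n\ge0$ and $S\in\mathbb R$, the potential (4) has the following properties.*

1. *$\nabla_SV(n,S)\ge0$, with equality if $S\le0$. Inequality (3) holds for all $y\in[-1,1]$.*
2. *$V(n,S)\ge-\sqrt{\pi n}$.*
3. *If $\sigma\ge2$, $v\ge0$, $n\le\sigma^2$ and $V(n,S)\le v\sigma$, then $S\le2\sigma\log(6v+12)$.*

The logarithm in the third property does not involve the scale $\sigma$. The price is the debt allowed by the second property.

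### 2.2 Credit accounts

> **Algorithm 1: Credit account.**
> Start from $(n,S)=(0,0)$. In each round:
> 1. Stake $\nabla_SV(n,S)$ and observe $y\in[-1,1]$.
> 2. If $S\le0$ and $y<0$, keep the state. Otherwise set $(n,S)\leftarrow(n+y^2,S+y)$.

**Lemma 2.** *In each round of Algorithm 1, $V(n,S)$ increases by at most the stake times the coin. After any coins $y_1,\dots,y_\tau$,*
$$
S\ge\sum_{t\le\tau}y_t,\qquad n\le1+2\sum_{t\le\tau}(y_t)_+ .
$$

A first attempt at our problem is to open one account per expert, feed it the coins $I_{t,i}r_{t,i}$, and choose $p_{t,i}$ proportional to $I_{t,i}$ times the stake. The sum of the potentials then stays nonpositive, and Lemma 1 bounds the regret. However, the bound involves the largest count $\max_iN_T(i)$, because an expert who is often awake can run up a large debt. The next section prevents this debt from affecting other time scales.

## 3 Aggregating all learning rates

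A standard way to adapt to unknown counts is to put a prior on the learning rates $2^{-m}$. Since the prior is summable, the cost is about $\log m$, which is the iterated logarithm in (2). We construct a master algorithm whose cost does not grow with $m$. Proofs for this section are in Appendix B.

### 3.1 Base learners that pay a fee

There is one base learner $b=(m,j)$ for each pair of integers with $m\ge1$ and $1\le j<2^m$. Its *fee* and *learning rate* are
$$
\delta_b=2^{-m},\qquad \eta_b=j2^{-m}\in(0,1).
$$
It is *active* in rounds $t>2^m$, so only finitely many base learners are active in any round.

Its weights start at $w_{0,b,i}=\mu_i$. They change only in active rounds, according to
$$
w_{t,b,i}=w_{t-1,b,i}\big[1+\eta_bI_{t,i}(r_{t,i}-\delta_b\hat\ell_t)\big]. \tag{5}
$$
Since $r_{t,i}-\delta_b\hat\ell_t=(1-\delta_b)\hat\ell_t-\ell_{t,i}\in[-1,1]$, the weights stay positive. Define the *wealth* $M_{t,b}=1+\sum_iw_{t,b,i}$. In active rounds, let
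$$
q_{t,b,i}=\frac{I_{t,i}\,w_{t-1,b,i}}{M_{t-1,b}},\qquad J_{t,b}=\sum_iq_{t,b,i},\qquad c_{t,b}=\sum_iq_{t,b,i}\,r_{t,i}.
$$
In inactive rounds these three quantities are zero.

We regard $b$ as a new sleeping expert with confidence $J_{t,b}$ and instantaneous regret $c_{t,b}$. In active rounds,
$$
0<J_{t,b}<1,\qquad |c_{t,b}|\le J_{t,b},\qquad c_{t,b}\le J_{t,b}\hat\ell_t . \tag{6}
$$
Define its *activity* and its *growth* as
$$
A_{T,b}=\sum_{t\le T}J_{t,b}\hat\ell_t,\qquad H_{T,b}=\sum_{t\le T}\log(1+\eta_bc_{t,b}).
$$

**Lemma 3.** *For every $b=(m,j)$ and every $T$,*
$$
\log M_{T,b}+\frac j2\cdot\frac{A_{T,b}}{4^m}\le\log2+H_{T,b}.
$$

Both terms on the left are nonnegative. So if the master keeps the growth at $O(j)$, the activity is $O(4^m)$. The original experts have unknown time scales, but the fee gives each base learner a known one.

### 3.2 Classes of rounds

For $b=(m,j)$, let $s_b=\lceil\log_2j\rceil$ and define its *rank* as $\kappa_b=m+s_b$. The *class* of a round $t\ge3$ is
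$$
k_t=\min\big\{k\ge1:\ J_{t,b}\ge3^{\kappa_b-k}\text{ for some active }b\big\}. \tag{7}
$$
It can be computed before the prediction. A round has a small class when some base learner of small rank is confident.

For each base learner $b$ and class $k$, define
$$
d_{b,k}=|k-\kappa_b|,\qquad a_{b,k}=\min\{1,\,3^{\kappa_b-k+1}\},\qquad \nu_{b,k}=\frac{2^{-d_{b,k}}}{3j(j+1)} .
$$
The minimality in (7) gives the first inequality below. The second holds because, for fixed $j$, different values of $m$ have different ranks.
$$
J_{t,b}\le a_{b,k_t},\qquad \sum_b\nu_{b,k}\le1 . \tag{8}
$$

The master keeps one account for each pair $(b,k)$.

- If $d_{b,k}<4s_b$, it is a *cash account*, which is a positive number $G_{b,k}$ initialized at $1$.
- Otherwise it is a *credit account* running Algorithm 1, with state $(n_{b,k},S_{b,k})$.

Cash accounts track the growth exactly, which preserves the leading constant. Credit accounts cover the infinitely many remaining classes at a summable cost.

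> **Algorithm 2: Master algorithm.**
> In rounds 1 and 2, play any distribution on the awake experts. For $t\ge3$:
> 1. Observe $I_t$. Compute $q_{t,b}$ and $J_{t,b}$ for all active $b$, and set $k=k_t$.
> 2. For each active $b$, let
> $$x_{t,b}=\begin{cases}\nu_{b,k}\,\eta_b\,G_{b,k}&\text{for a cash account},\\ \nu_{b,k}\,2^{-k}\,\nabla_SV(n_{b,k},S_{b,k})/a_{b,k}&\text{for a credit account}.\end{cases}$$
> 3. Play $p_t\propto\sum_bx_{t,b}\,q_{t,b}$. If this vector is zero, play any distribution on the awake experts.
> 4. Observe $\ell_t$ and apply (5). For each active $b$, update only the account $(b,k)$. A cash account is multiplied by $1+\eta_bc_{t,b}$. A credit account receives the coin $c_{t,b}/a_{b,k}$.

By (6) and (8), the coins in step 4 lie in $[-1,1]$.

### 3.3 Analysis of Algorithm 2

Fix a sequence and a time $T$, and define
$$
\Lambda=\max\Big\{1,\ \max_{b=(m,j)}A_{T,b}/4^m\Big\}.
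$$
This quantity is finite and is used only in the analysis. We bound the size of each class in terms of $\Lambda$, and then bound the growth in terms of $\sqrt\Lambda$. Lemma 3 then forces $\Lambda$ to be bounded by a constant.

**Lemma 4.** *For every $k\ge1$, $\ \sum_{t\le T:\,k_t=k}\hat\ell_t\le7\Lambda4^k$.*

**Lemma 5.** *For every $b=(m,j)$, $\ \log2+H_{T,b}\le1200\,j\sqrt\Lambda$.*

The base 3 in (7) serves both lemmas. Lemma 4 needs it to be smaller than 4, and Lemma 5 needs it to be larger than 2.

**Theorem 1.** *There is an absolute constant $C_0$ such that Algorithm 2 guarantees*
$$
\log M_{T,b}\le C_0\,j
$$
*for every sequence, every $T$ and every base learner $b=(m,j)$.*

The right side does not depend on $m$, $T$ or $K$.

## 4 Optimal sleeping regret

We now state the main results, with proofs in Appendix C. The upper bound follows from Theorem 1 by choosing a base learner in hindsight.

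**Theorem 2.** *There is an absolute constant $C$ such that the following holds for Algorithm 2. For every sequence, every $T$ and every distribution $u$, with $\mathrm{KL}=\mathrm{KL}(u\|\mu)$,*
$$
R_T(u)\le\sqrt{2N_T(u)}\,\big[\sqrt{\mathrm{KL}}+C\big], \tag{9}
$$
$$
R_T(u)\le\sqrt{2Q_T(u)\,\mathrm{KL}}+C\big[\sqrt{L_T(u)}+\mathrm{KL}+1\big], \tag{10}
$$
$$
R_T(u)\le2\sqrt{L_T(u)\,\mathrm{KL}}+C\big[\sqrt{L_T(u)}+\mathrm{KL}+1\big]. \tag{11}
$$

For an application, consider online learning with finite families of groups $\mathcal G$ and hypotheses $\mathcal H$. Following [BL20], create an expert for each pair $(g,h)$ that predicts with $h$ and is awake on members of $g$. If group $g$ has appeared $N_g$ times, (9) bounds the regret on that group by $\sqrt{2N_g}\,[\sqrt{\log(|\mathcal G||\mathcal H|)}+C]$. This holds for all groups and all times, however the groups overlap.

We next show that the leading constants in (9) and (11) are optimal. The adversary is built from *duels*. In a duel of length $\tau$, only two experts are awake, an *anchor* and a *candidate*. Their losses are $(1+\xi_t)/2$ and $(1-\xi_t)/2$ respectively, where $\xi_t\in\{-1,1\}$.

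Let $X=\sum_t\xi_t$, and let $W=\sum_tp_{t,\mathrm{cand}}\,\xi_t$. The duel adds $-W$ to the regret against the anchor and $X-W$ to the regret against the candidate. The following is a form of the loss-regret trade-off of [ZCP22] that can be summed over duels.

**Lemma 6.** *Let $\rho\ge0$ and $g>0$. Let $P$ be the probability that a simple random walk of length $\tau$ ends at or above $\rho+g$. Say that the candidate wins if $X\ge0$ and $X-W\ge\rho$. For every learner and every history preceding the duel, some sign sequence satisfies*
$$
g\cdot\mathbf 1\{\text{the candidate wins}\}-W\ge gP .
$$

Suppose $K$ candidates duel one anchor in turn. The anchor's regret allowance grows only as the square root of the number of duels. Lemma 6 then shows that about $\sqrt K$ candidates win, with $\rho\approx\sqr{\tau\log K}$. Repeating with the winners contributes $\frac12\log K$, then $\frac14\log K$, and so on. These contributions sum to $2\log K$.

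**Theorem 3.** *There is an absolute constant $c$ such that the following holds for all sufficiently large $K$. For every $N_0$, there are integers $N_1,\dots,N_K\ge N_0$ with the following property. For every learner, even one that knows these integers, there is a sequence of binary confidences and losses with $N_T(i)=N_i$ for all $i$, on which some expert $i$ satisfies*
$$
R_T(i)\ge\sqrt{2\log K-c(\log\log K)^2}\cdot\sqrt{\max\{N_T(i),\,2L_T(i)\}} .
$$

Because the counts can be arbitrarily large, additive terms that depend only on $K$ do not affect this conclusion. Combining Theorem 3 with (9) for the uniform prior answers the question of Section 1.

**Corollary 4.** *As $K\to\infty$,*
$$
\sqrt{2\log K}-o(1)\le\gamma_K\le\sqrt{2\log K}+O(1).
$$

Finally, (10) is not comparable with the bound of Squint, which is smaller when $Q_T\log\log Q_T$ is much less than $L_T$. One might hope to replace $\sqrt{L_T}$ by $\sqrt{Q_T}$ in (10). A direct consequence of the martingale law of the iterated logarithm rules this out.

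**Proposition 5.** *Even for two experts who are always awake, no learner and no constant $C$ satisfy $R_T(i)\le C(\sqrt{Q_T(i)}+1)$ for all sequences, all $T$ and both $i$.*

## 5 Conclusion

We determined the minimax regret of sleeping experts on their own clocks, including the leading constant. Adapting to unknown awake counts requires no iterated logarithm. The algorithm assigns each round a time scale and bets on credit within that scale, using a self-similar solution of the backward heat equation.

Three questions remain.

- Is there a simpler algorithm with the same guarantee and a small constant $C$?
- Does $\gamma_K-\sqrt{2\log K}$ tend to zero?
- Can a single algorithm attain both (10) and the second-order bound of Squint?

## References

- [Blu97] A. Blum. Empirical support for Winnow and weighted-majority algorithms: Results on a calendar scheduling domain. *Machine Learning*, 1997.
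- [BL20] A. Blum and T. Lykouris. Advancing subgroup fairness via sleeping experts. *ITCS*, 2020.
- [BM07] A. Blum and Y. Mansour. From external to internal regret. *JMLR*, 2007.
- [CL06] N. Cesa-Bianchi and G. Lugosi. *Prediction, Learning, and Games*. Cambridge University Press, 2006.
- [CMS07] N. Cesa-Bianchi, Y. Mansour and G. Stoltz. Improved second-order bounds for prediction with expert advice. *Machine Learning*, 2007.
- [Cov66] T. Cover. Behavior of sequential predictors of binary sequences. Technical report, Stanford University, 1966.
- [Cut20] A. Cutkosky. Parameter-free, dynamic, and strongly-adaptive online learning. *ICML*, 2020.
- [Fre75] D. Freedman. On tail probabilities for martingales. *Annals of Probability*, 1975.
- [GSE14] P. Gaillard, G. Stoltz and T. van Erven. A second-order bound with excess losses. *COLT*, 2014.
- [HLPR20] N. Harvey, C. Liaw, E. Perkins and S. Randhawa. Optimal anytime regret for two experts. *FOCS*, 2020.
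- [HLP24] N. Harvey, C. Liaw and V. Portella. Continuous prediction with experts' advice. *JMLR*, 2024.
- [JEQZ26] A. Jacobsen, E. Esposito, H. Qiu and M. Zhang. Strongly adaptive online learning with time-varying movement costs. arXiv:2610.32740, 2026.
- [JOWW17] K.-S. Jun, F. Orabona, S. Wright and R. Willett. Improved strongly adaptive online learning using coin betting. *AISTATS*, 2017.
- [KE15] W. Koolen and T. van Erven. Second-order quantile methods for experts and combinatorial games. *COLT*, 2015.
- [FSSW97] Y. Freund, R. Schapire, Y. Singer and M. Warmuth. Using and combining predictors that specialize. *STOC*, 1997.
- [LS15] H. Luo and R. Schapire. Achieving all with no parameters: AdaNormalHedge. *COLT*, 2015.
- [NBCOR21] J. Negrea, B. Bilodeau, N. Campolongo, F. Orabona and D. Roy. Minimax optimal quantile and semi-adversarial regret via root-logarithmic regularizers. *NeurIPS*, 2021.
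- [Ora26] F. Orabona. A note on how to remove the $\ln\ln T$ term from the Squint bound. arXiv:2604.26926, 2026.
- [OP16] F. Orabona and D. Pál. Coin betting and parameter-free online learning. *NeurIPS*, 2016.
- [SCGS26] H. Sun, E. Chzhen, L. Ganassali and G. Stoltz. A general condition for fast rates in multi-group learning. arXiv:2610.26198, 2026.
- [TH22] C. Tosh and D. Hsu. Simple and near-optimal algorithms for hidden stratification and multi-group learning. *ICML*, 2022.
- [ZCP22] Z. Zhang, A. Cutkosky and I. Paschalidis. PDE-based optimal strategy for unconstrained online learning. *ICML*, 2022.
- [ZYCP24] Z. Zhang, H. Yang, A. Cutkosky and I. Paschalidis. Improving adaptive online learning using refined discretization. *ALT*, 2024.

# Appendix

**Organization.** Appendix A treats the potential and the credit accounts. Appendix B analyzes the master algorithm. Appendix C proves the regret bounds and their optimality.

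## A Detail on the potential

### A.1 Proof of Lemma 1

Differentiating (4) gives
$$
\nabla_SV(n,S)=\int_0^{1/2}\theta^{-1}\sinh(\theta S_+)\,e^{-\theta^2n}\,d\theta ,
$$
which is nonnegative and vanishes for $S\le0$.

We have $(S+y)_+\le|S_++y|$, and $e^{z-z^2}\le1+z$ for $z\ge-1/2$. Hence, for $\theta\le1/2$ and $|y|\le1$,
$$
\begin{aligned}
\cosh\big(\theta(S+y)_+\big)e^{-\theta^2y^2}
&\le\tfrac12e^{\theta S_+}e^{\theta y-\theta^2y^2}+\tfrac12e^{-\theta S_+}e^{-\theta y-\theta^2y^2}\\
&\le\cosh(\theta S_+)+\theta y\sinh(\theta S_+).
\end{aligned}
$$
Multiplying by $e^{-\theta^2n}$, subtracting $1$ and integrating against $d\theta/\theta^2$ proves (3).

Next, $\int_0^\infty(1-e^{-\theta^2n})\theta^{-2}d\theta=\sqrt{\pi n}$. Therefore
$$
V(n,S)+\sqrt{\pi n}\ge\int_0^{1/2}\frac{\cosh(\theta S_+)-1}{\theta^2}\,e^{-\theta^2n}\,d\theta\ge0 ,
$$
which is the second property.

For the third property, restrict the last integral to $[1/(2\sigma),1/\sigma]\subseteq[0,1/2]$. On this interval $e^{-\theta^2n}\ge e^{-1}$, and $\theta^{-2}$ integrates to $\sigma$. Thus
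$$
(v+\sqrt\pi)\,\sigma\ge e^{-1}\sigma\big[\cosh(S_+/(2\sigma))-1\big].
$$
It follows that $e^{S/(2\sigma)}\le2+2e(v+\sqrt\pi)\le6v+12$. ∎

### A.2 Proof of Lemma 2

When a coin is skipped, both the stake and the change in $V$ are zero. Otherwise (3) applies. This proves the first claim.

Only negative coins are skipped, so $S\ge\sum_ty_t$. A negative coin is accepted only when $S>0$, so $S\ge-1$ at all times. All positive coins are accepted, and hence
$$
n\le\sum_{t\text{ accepted}}|y_t|=2\sum_t(y_t)_+-S\le2\sum_t(y_t)_++1 .\qquad∎
$$

## B Detail on the master algorithm

### B.1 Proof of Lemma 3

Summing (5) over the experts gives
$$
M_{t,b}=M_{t-1,b}\big[1+\eta_bc_{t,b}-\eta_b\delta_bJ_{t,b}\hat\ell_t\big].
$$
Since $0<1+\eta_bc_{t,b}<2$, concavity of the logarithm yields
$$
\log\frac{M_{t,b}}{M_{t-1,b}}\le\log(1+\eta_bc_{t,b})-\tfrac12\eta_b\delta_bJ_{t,b}\hat\ell_t .
$$
Sum over $t$, and use $M_{0,b}=2$ and $\eta_b\delta_b=j4^{-m}$. ∎

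### B.2 Proof of Lemma 4

If $k_t=k$, some $b$ satisfies $3^{k-\kappa_b}J_{t,b}\ge1$. This $b$ has $\kappa_b\le k$ because $J_{t,b}\le1$. Consequently,
$$
\sum_{t\le T:\,k_t=k}\hat\ell_t\le\sum_{b:\,\kappa_b\le k}3^{k-\kappa_b}A_{T,b}.
$$
For $b=(m,j)$ we have $A_{T,b}\le\Lambda4^{\kappa_b-s_b}\le\Lambda4^{\kappa_b}/j^2$. Each pair $(j,\kappa)$ corresponds to at most one base learner. The right side is therefore at most
$$
\Lambda\sum_{j\ge1}\frac1{j^2}\sum_{\kappa\le k}3^{k-\kappa}4^\kappa\le\Lambda\cdot\frac{\pi^2}6\cdot4\cdot4^k\le7\Lambda4^k .\qquad∎
$$

### B.3 Proof of Lemma 5

**Step 1: one potential for each class.** Define
$$
\Psi_k=\sum_{b:\,(b,k)\text{ cash}}\nu_{b,k}G_{b,k}+2^{-k}\sum_{b:\,(b,k)\text{ credit}}\nu_{b,k}V(n_{b,k},S_{b,k}).
$$
Initially $\Psi_k\le1$, by (8) and $V(0,0)=0$. It changes only in rounds of class $k$. By Lemma 2 and the definition of $x_{t,b}$, its increase in such a round is at most
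$$
\sum_bx_{t,b}c_{t,b}=\sum_i\Big(\sum_bx_{t,b}q_{t,b,i}\Big)r_{t,i}=0 .
$$
The last equality holds because the vector in parentheses is a multiple of $p_t$, and $\sum_ip_{t,i}r_{t,i}=0$. Thus $\Psi_k\le1$ at time $T$.

**Step 2: each account is bounded.** Let $\sigma_k=4\sqrt\Lambda\,2^k$. By (6) and (8), a coin received in round $t$ is at most $\hat\ell_t$. Lemmas 2 and 4 then give
$$
n_{b,k}\le1+14\Lambda4^k\le\sigma_k^2
$$
for every credit account. By Lemma 1 and (8), the negative terms of $\Psi_k$ sum to at least $-4\sqrt{\pi\Lambda}$. So every single term of $\Psi_k$ is at most
$$
1+4\sqrt{\pi\Lambda}\le9\sqrt\Lambda .
$$

Fix $b=(m,j)$ and write $s=s_b$, $d=d_{b,k}$ and $\nu=\nu_{b,k}$. Since $6\le1/\nu\le6\cdot4^s2^d$, we have
$$
1\le\log(16/\nu)\le5+2s+d .
$$
For a cash account, $G_{b,k}\le9\sqrt\Lambda/\nu$. Using $\log\sqrt\Lambda\le\sqrt\Lambda-1$, we obtain
$$
\log G_{b,k}\le\sqrt\Lambda\,(5+2s+d). \tag{12}
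$$
For a credit account, $V(n_{b,k},S_{b,k})\le\frac9{4\nu}\sigma_k$. The third property of Lemma 1 gives
$$
S_{b,k}\le2\sigma_k\log(16/\nu)\le8\sqrt\Lambda\,2^k(5+2s+d). \tag{13}
$$

**Step 3: summing over the classes.** Write $H_{T,b}=\sum_kH^{(k)}$, where $H^{(k)}$ collects the rounds of class $k$.

For a cash account, $H^{(k)}=\log G_{b,k}$. There are at most $8s$ such classes, and each has $d<4s$. By (12), they contribute at most $8s(5+6s)\sqrt\Lambda$ in total.

For a credit account, $\log(1+z)\le z$ and Lemma 2 give $H^{(k)}\le\eta_ba_{b,k}S_{b,k}$. We have $\eta_b\le4^s2^{-\kappa_b}$. Considering $k\le\kappa_b$ and $k>\kappa_b$ separately, we also have $a_{b,k}2^{k-\kappa_b}\le3(2/3)^d$. By (13),
$$
H^{(k)}\le24\sqrt\Lambda\cdot4^s(2/3)^d(5+2s+d).
$$
Here $d=4s+f$ for an integer $f\ge0$, and each $f$ arises from at most two classes. Since $4(2/3)^4<1$, the credit accounts contribute at most
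$$
48\sqrt\Lambda\sum_{f\ge0}(2/3)^f(5+6s+f)=48(21+18s)\sqrt\Lambda .
$$

Altogether,
$$
\log2+H_{T,b}\le(48s^2+904s+1009)\sqrt\Lambda .
$$
Finally, $s=\lceil\log_2j\rceil$ satisfies $s\le j-1$ and $s^2\le2j$. The coefficient is therefore at most $1000j+105\le1200j$. ∎

### B.4 Proof of Theorem 1

Lemmas 3 and 5 show that every $b=(m,j)$ satisfies
$$
\log M_{T,b}+\frac j2\cdot\frac{A_{T,b}}{4^m}\le1200\,j\sqrt\Lambda .
$$
Since $M_{T,b}\ge1$, we get $A_{T,b}/4^m\le2400\sqrt\Lambda$ for all $b$. Hence $\Lambda\le2400\sqrt\Lambda$, that is, $\sqrt\Lambda\le2400$. Substituting this back proves the theorem with $C_0=1200\cdot2400$. ∎

## C Detail on the regret bounds

### C.1 Proof of Theorem 2

Write $R,N,L,Q$ for the quantities at $(T,u)$, and let
$$
\hat L=L+R=\sum_{t,i}u_iI_{t,i}\hat\ell_t\le N .
$$
Fix a base learner $b=(m,j)$, drop its subscript, and let $y_{t,i}=r_{t,i}-\delta\hat\ell_t\in[-1,1]$. Jensen's inequality and Theorem 1 give
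$$
\sum_iu_i\sum_{2^m<t\le T}\log(1+\eta I_{t,i}y_{t,i})
=\sum_iu_i\log\frac{w_{T,i}}{\mu_i}
\le\mathrm{KL}+\log\sum_iw_{T,i}
\le\mathrm{KL}+C_0j . \tag{14}
$$
The rounds $t\le2^m$ contribute at most $2^m$ to $R$.

**Proof of (9).** Define $\beta\ge\eta$ by $\eta=\tanh\beta$. For $I\in[0,1]$ and $y\in[-1,1]$,
$$
\log(1+\eta Iy)\ge I\log(1+\eta y)\ge I(\beta y-\log\cosh\beta)\ge I(\beta y-\beta^2/2).
$$
The first two inequalities follow from concavity, and the second is an equality at $y=\pm1$. Substituting in (14) and using $j/\beta\le2^m$, we get
$$
R\le\frac{\mathrm{KL}}\beta+\frac{\beta N}2+(C_0+1)2^m+2^{-m}N . \tag{15}
$$

If $N\le1$ or $N\le2\,\mathrm{KL}$, then (9) follows from $R\le N$. Otherwise, let $\beta^*=\sqrt{2\,\mathrm{KL}/N}<1$. Choose the smallest $m\ge3$ with $2^m\ge\sqrt N$, so that $2^m\le8\sqrt N$. Choose the smallest $j\ge1$ with $j2^{-m}\ge\tanh\beta^*$.

Since $\tanh1<7/8$, we have $\eta\le7/8$, so this base learner exists. The inverse of $\tanh$ has derivative at most 5 on $[0,7/8]$. Thus $\beta^*\le\beta\le\beta^*+5\cdot2^{-m}$, and (15) gives
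$$
R\le\sqrt{2N\,\mathrm{KL}}+(8C_0+12)\sqrt N .
$$

**Proof of (10) and (11).** We may assume $R\ge0$. Since $r_{t,i}^2\le\hat\ell_t+\ell_{t,i}$, we then have $Q\le\hat L+L\le2\hat L$.

Take $\eta\le1/2$. For $|z|\le\eta$, we have $\log(1+z)\ge z-\frac{z^2}{2(1-\eta)}$. Moreover,
$$
y_{t,i}^2=r_{t,i}^2-\delta\hat\ell_t(r_{t,i}+y_{t,i})\le r_{t,i}^2+2\delta\hat\ell_t .
$$
Substituting in (14) and dividing by $\eta$ gives
$$
R\le F(\eta)+(C_0+1)2^m+2\cdot2^{-m}\hat L,
\qquad F(\eta)=\frac{\mathrm{KL}}\eta+\frac{\eta Q}{2(1-\eta)} . \tag{16}
$$

With $\theta=\eta/(1-\eta)\in(0,1]$, we can write $F=\mathrm{KL}+\mathrm{KL}/\theta+\theta Q/2$. Optimizing over $\theta$ shows
$$
\inf_{0<\eta\le1/2}F(\eta)\le\sqrt{2Q\,\mathrm{KL}}+2\,\mathrm{KL}.
$$
Choose the smallest $m\ge1$ with $2^m\ge\sqrt{\hat L}$, so that $2^m\le2\sqrt{\hat L}+2$. Rounding $\eta$ up to a multiple of $2^{-m}$ keeps it in $(0,1/2]$ and increases $F$ by at most $2\cdot2^{-m}Q\le4\sqrt{\hat L}$. Therefore (16) yields
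$$
R\le\sqrt{2Q\,\mathrm{KL}}+2\,\mathrm{KL}+C_1\big(\sqrt{\hat L}+1\big) \tag{17}
$$
for an absolute constant $C_1$.

Using $R=\hat L-L$ and $Q\le2\hat L$, inequality (17) becomes a quadratic inequality in $\sqrt{\hat L}$. Solving it gives
$$
\sqrt{\hat L}\le\sqrt L+C_2\sqrt{\mathrm{KL}+1}
$$
for an absolute constant $C_2$. Substituting this in (17) proves (10). It also gives
$$
\sqrt{2Q\,\mathrm{KL}}\le2\sqrt{\hat L\,\mathrm{KL}}\le2\sqrt{L\,\mathrm{KL}}+2C_2(\mathrm{KL}+1),
$$
which proves (11). ∎

### C.2 Proof of Lemma 6

Suppose the claim fails. Then every sign sequence satisfies $W>g\,\mathbf 1\{\text{win}\}-gP$, and in particular $W>-gP$.

Consider a sequence with $X\ge\rho+g$. If the candidate wins, then $W>g-gP$. If it does not win, then $W>X-\rho\ge g$, because $X\ge0$. So every sequence satisfies
$$
W>g\,\mathbf 1\{X\ge\rho+g\}-gP .
$$
Under independent fair signs, the right side has mean zero. The left side also has mean zero, since $p_t$ is chosen before $\xi_t$. This is a contradiction. ∎

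### C.3 Proof of Theorem 3

**Step 1: parameters.** Let $\lambda=\log K$. For $v\ge1$, set
$$
K_v=\big\lceil(K/2)^{2^{1-v}}\big\rceil .
$$
Let $h$ be the largest integer with $2^{1-h}\log(K/2)\ge1+4\log\lambda$. For large $K$, we have $1\le h\le1+\log_2\lambda$ and $K_1+h\le K$. For $v\le h$, define
$$
z_v=\sqrt{2^{1-v}\log(K/2)-4\log\lambda}\in[1,\sqrt\lambda],\qquad \zeta_v=z_v-\lambda^{-1/2}>0 ,
$$
and let $Z=\sum_{v\le h}\zeta_v^2$.

We have $\zeta_v^2\ge z_v^2-2$, and the maximality of $h$ gives $2^{-h}\log(K/2)<1+4\log\lambda$. Summing the geometric series,
$$
2\lambda\ge Z\ge2(1-2^{-h})\log(K/2)-h(4\log\lambda+2)\ge2\lambda-O(\log^2\lambda). \tag{18}
$$

For a large integer $\tau\ge h$, let
$$
\tau_v=\lceil\zeta_v^2\tau\rceil,\qquad \rho_v=\zeta_v\sqrt{\tau_v},\qquad g_v=\sqrt{\tau_v/\lambda},
$$
so that $\rho_v+g_v=z_v\sqrt{\tau_v}$. Let $P_v$ be the probability in Lemma 6 for these parameters.

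As $\tau\to\infty$, the central limit theorem shows that $P_v$ converges to the standard Gaussian tail at $z_v$. For $z\ge1$, this tail is at least
$$
\frac{z}{1+z^2}\cdot\frac{e^{-z^2/2}}{\sqrt{2\pi}}\ge\frac{e^{-z^2/2}}{6z}.
$$
The limit of $P_v$ is therefore at least $\lambda^{3/2}/(6\sqrt{K_v})$. For large $K$ and all sufficiently large $\tau$, we conclude that
$$
P_v\ge3\lambda/\sqrt{K_v}\qquad\text{for all }v\le h . \tag{19}
$$

Designate $h$ experts as anchors, and prescribe the count $K_v\tau_v$ for anchor $v$. Prescribe the count $N=\sum_v\tau_v$ for every other expert. These counts do not depend on the learner, and they exceed $N_0$ when $\tau$ is large.

Put $\gamma=\sqrt{Z-1}\le\sqrt{2\lambda}$. By (18), it suffices to find an expert with
$$
R_T(i)\ge\gamma\sqrt{\max\{N_T(i),\,2L_T(i)\}} . \tag{20}
$$

**Step 2: the stages.** Start with $K_1$ non-anchor experts as candidates. In stage $v$, each of the $K_v$ current candidates duels anchor $v$ for $\tau_v$ rounds. The signs are given by Lemma 6 with parameters $\rho_v$ and $g_v$.

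If the regret against anchor $v$ exceeds $2\sqrt{\lambda K_v\tau_v}$ at the end of the stage, we stop. This anchor satisfies (20), because its loss is at most its count $K_v\tau_v$.

Otherwise, sum Lemma 6 over the $K_v$ duels and apply (19). The number of winners is at least
$$
K_vP_v-\frac{2\sqrt{\lambda K_v\tau_v}}{g_v}\ge3\lambda\sqrt{K_v}-2\lambda\sqrt{K_v}\ge\sqrt{K_v}.
$$
This number is an integer, so it is at least $K_{v+1}\ge1$. Keep $K_{v+1}$ of the winners as the next candidates.

**Step 3: the final winner.** If we never stop early, some candidate wins in all $h$ stages. Its count is $N\le\tau Z+h$. Its loss is at most $N/2$, because $X\ge0$ in each duel that it wins. Its regret satisfies
$$
R\ge\sum_v\zeta_v\sqrt{\tau_v}\ge Z\sqrt\tau .
$$
Consequently,
$$
\frac{R^2}N\ge\frac{\tau Z^2}{\tau Z+h}\ge Z-\frac h\tau\ge\gamma^2 ,
$$
which proves (20).

In either case, finish by waking each expert alone, with loss zero, until it reaches its prescribed count. These rounds change no regret and no cumulative loss. The expert satisfying (20) has already reached its count. ∎

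### C.4 Proof of Proposition 5

We use the following result [Fre75, Section 6]. If a martingale $Y_T$ has uniformly bounded increments and predictable quadratic variation $U_T$, then
$$
\limsup_{T\to\infty}\frac{Y_T}{\sqrt{2U_T\log\log U_T}}=1
$$
almost surely on the event $\{U_T\to\infty\}$.

Give the two experts losses $(1+\xi_t)/2$ and $(1-\xi_t)/2$, with independent fair signs $\xi_t$. Then each $R_T(i)$ is a martingale. Its increments have the predictable magnitude $1-p_{t,i}$, so its predictable quadratic variation is $Q_T(i)$.

Since $Q_T(1)+Q_T(2)\ge T/2$, at least one of the two variations diverges on every sample path. Almost surely, $R_T(i)/(\sqrt{Q_T(i)}+1)$ is therefore unbounded for some $i$. ∎
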